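# Limiting Values of Weighted Interior-Point Paths in Semidefinite Programming with a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods for semidefinite programming (SDP) usually start from an infeasible point. They stop when the residuals, the complementarity and the difference of the objective values are small. If there is a duality gap, this test may be passed, to any accuracy, at a number that is neither the primal nor the dual optimal value. We consider iterates whose residuals are nonnegative multiples of the initial ones, as they are in exact arithmetic, and call the numbers at which they can pass the test apparent optimal values. We prove that these values do not depend on the starting point, and that a problem with $m$ linearly independent constraints has at most $m$ of them, whatever the order $n$ of its matrices. For $m\ge3$ every set of $m$ numbers occurs. In terms of $n$, the largest possible count is of order $n^2$. If both problems are feasible, the values form a staircase between the two optimal values, and the relative rate at which a weighted path removes the two infeasibilities determines the step to which it converges.

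**Keywords:** semidefinite programming, duality gap, infeasible interior point methods, weighted central path

## 1 INTRODUCTION

Most of the theory of interior point methods assumes that a complementary pair of optimal solutions exists. In linear programming this holds as soon as both problems are feasible. In semidefinite programming both problems can be feasible and still have different optimal values (see [5, 11]). Infeasible interior-point paths exist for such problems too, and algorithms follow them. This paper determines which values they compute.

### 1.1 Primal and dual problems

Let $S^n$ be the space of real symmetric matrices of order $n$, with $X\bullet Y=tr(XY)$ and the Frobenius norm. For $A_1,\dots,A_m,C\in S^n$ and $b\in R^m$ put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. The primal and dual problems are

$$p^*=\inf\{C\bullet X\mid \mathcal A(X)=b,\ X\succeq0\},\tag{1}$$

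$$d^*=\sup\{b^Ty\mid \mathcal A^*(y)+S=C,\ S\succeq0\}.\tag{2}$$

The following assumption is in force throughout.

**(A1)** $A_1,\dots,A_m$ are linearly independent and $1\le m<n(n+1)/2$.

The next one is used only where it is stated.

**(F)** Both (1) and (2) are feasible.

### 1.2 Weighted interior-point paths

Fix a starting point $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$. Its residuals are $\triangle b=\mathcal A(X^0)-b$ and $\triangle C=\mathcal A^*(y^0)+S^0-C$. By an *iterate* we mean a triple $(X,y,S)$, together with *levels* $\eta,\varepsilon\in[0,1)$, such that

$$\mathcal A(X)=b+\eta\triangle b,\qquad \mathcal A^*(y)+S=C+\varepsilon\triangle C,\qquad X,S\succeq0.\tag{3}$$

In exact arithmetic the standard infeasible methods generate such points, because steps of lengths $\alpha_P,\alpha_D$ multiply the levels by $1-\alpha_P$ and $1-\alpha_D$. The normalized points of the self-dual embedding (see [5]) satisfy the same equations with $\eta=\varepsilon$.

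Trnovská [12] considers five symmetrizations $\Phi_1,\dots,\Phi_5$ of the product $XS$:

$$\tfrac12(XS+SX),\quad X^{\frac12}SX^{\frac12},\quad L_X^TSL_X,\quad \tfrac12(X^{\frac12}S^{\frac12}+S^{\frac12}X^{\frac12}),\quad \tfrac12(U_S^TL_X+L_X^TU_S).$$

Here $L_X$ and $U_S$ are the lower and upper Cholesky factors. Let $\phi_j(\mu)=\mu$ for $j\le3$ and $\phi_j(\mu)=\sqrt\mu$ for $j=4,5$. By Corollary 3 and Lemma 1 of [12], there are convex cones $\mathcal W_j\ni I$ of positive definite weights with the following property. If both problems are strictly feasible, $\mu>0$ and $W\in\mathcal W_j$, then exactly one strictly feasible triple satisfies $\Phi_j(X,S)=\phi_j(\mu)W$. It has $X\bullet S\le K\mu$, where $K$ depends only on $W$.

We allow the two residuals to vanish at different rates. For $\rho>0$ and $0<\mu<1$ consider

$$\begin{array}{c}\mathcal A(X)=b+\mu\triangle b,\qquad \mathcal A^*(y)+S=C+\mu^\rho\triangle C,\\ \Phi_j(X,S)=\phi_j(\mu)W,\qquad X,S\succ0.\end{array}\tag{4}$$

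Under (F), convex combinations of feasible points with the starting point are strictly feasible for these perturbed data. Hence (4) defines a path. The paths of [12] have $\rho=1$.

### 1.3 Apparent optimal values

The usual stopping test (see [7]) requires that the quantity

$$err=\eta+\varepsilon+\frac{X\bullet S+|C\bullet X-b^Ty|}{1+|C\bullet X|+|b^Ty|}\tag{5}$$

be small. We call $t\in R$ an *apparent optimal value* if $err\to0$ and $C\bullet X\to t$ along some sequence of iterates. The set of these values is denoted by $\Sigma$.

### 1.4 Motivation and goal

The existence of weighted paths was studied by Monteiro and Zanjácomo [9], Preiss and Stoer [10] and Trnovská [12]. The last paper does not require interior points, but it keeps the assumption that a complementary pair exists. The recent description of the end of weighted paths by Puiseux series [8] assumes strict feasibility.

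For problems with a gap, the classical result is asymptotic duality [4]. Relaxing only the primal constraints gives $d^*$ in the limit, and relaxing only the dual ones gives $p^*$. The closest work to ours is that of Tsuchiya, Lourenço, Muramatsu and Okuno. They proved in [13] that the perturbed optimal value converges to a number in $[d^*,p^*]$ when both levels vanish in a fixed ratio, and they applied this to infeasible algorithms. In [14] they showed that these limits fill $[d^*,p^*]$ if both problems have singularity degree one, and that this can fail for degree two.

Our goal is to describe the whole gap, with no condition on the singularity degree. We prove the following.

- The set $\Sigma$ depends only on the problem and has at most $m$ elements (Lemma 2, Theorem 1). This is the main result, and it needs no feasibility assumption.
- Under (F), at most $m-1$ rational exponents $\rho$ are critical. For every other $\rho$, both objective values on the path (4) converge to the same element of $\Sigma$, and a form of strong duality holds. The critical exponents fill the intervals between consecutive elements (Theorem 2, Corollary 2).
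- $\Sigma$ is exactly the set of limits of the objective values along sequences with positive levels, $X\bullet S\to0$, step lengths bounded away from zero and the fraction-to-the-boundary property (Theorem 3).
- The bound $m$ is attained for every $m\ge3$, and the largest count for matrices of order $n$ is $\Theta(n^2)$ (Theorem 4).

We take the perturbed value function, its concavity and the semialgebraic argument for its limits from [13]. Mere finiteness of $\Sigma$ is in the spirit of the Sard theorem for asymptotic critical values [6]. The bound $m$ does not follow from convexity and semialgebraicity (see the remark in Section 3.4). It comes from the constant term of the expansion of $X^{\frac12}$ along a curve. Operations on the coefficients of such series are also used in [2], for a different purpose.

## 2 PRELIMINARIES

The substitution

$$(X,\eta)\to\frac{(X,\eta)}{1-\eta},\qquad (y,S,\varepsilon)\to\frac{(y-\varepsilon y^0,S,\varepsilon)}{1-\varepsilon}$$

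turns (3) into

$$\mathcal A(X)=b+\eta\mathcal A(X^0),\ \ X\succeq0;\qquad \mathcal A^*(y)+S=C+\varepsilon S^0,\ \ S\succeq0.\tag{6}$$

For small levels it multiplies $X,S,\eta,\varepsilon$ by $1+O(\eta+\varepsilon)$. It changes an objective value $f$ by $O((\eta+\varepsilon)(1+|f|))$, and it changes $err$ by a bounded factor. None of our results is affected, so from now on iterates satisfy (6).

We speak of a *primal point* $X$ of level $\eta$ and a *dual point* $(y,S)$ of level $\varepsilon$. For such points we write $|X|=X\bullet S^0$ and $|S|=X^0\bullet S$. On positive semidefinite matrices both quantities are equivalent to the norm.

The first lemma is a form of the orthogonality relation used in Lemma 5 of [12].

**Lemma 1** *For any primal point of level $\eta$ and any dual point of level $\varepsilon\le1$,*

$$0\le X\bullet S=C\bullet X-b^Ty+\varepsilon|X|+\eta|S|+O(\eta),\tag{7}$$

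*where the constant in $O(\eta)$ depends only on $C,X^0,S^0$.*

*Proof.* By (6), $X\bullet S=C\bullet X+\varepsilon|X|-b^Ty-\eta X^0\bullet\mathcal A^*(y)$. Moreover, $-X^0\bullet\mathcal A^*(y)=|S|-X^0\bullet(C+\varepsilon S^0)$. ■

A *curve* is a semialgebraic function of $s$ defined for small $s>0$. Limits along curves are taken as $s\to0$. We use two standard facts (see [1, 3]).

- From a semialgebraic family of nonempty sets indexed by $s$ one can select a curve.
- Every curve has a convergent Puiseux expansion $\sum_\alpha c_\alpha s^\alpha$. Its exponents are rational, have a common denominator and are bounded below.

For an iterate and $t\in R$ put

$$E_t=|C\bullet X-t|+|b^Ty-t|+\varepsilon(1+|X|)+\eta(1+|S|).$$

**Lemma 2** *The following statements are equivalent.*

*a) $t\in\Sigma$.*

*b) $E_t\to0$ along some sequence of iterates.*

*c) There is a curve of iterates with $\eta(s)\sim c_1s$, $\varepsilon(s)\sim c_2s^\sigma$ and $E_t=O(s^\delta)$, where $c_1,c_2>0$ and $\sigma,\delta$ are positive rationals.*

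*Moreover, $\Sigma$ does not depend on the starting point.*

A curve as in c) will be called a *$t$-curve with exponent $\sigma$*.

*Proof.* If $err\to0$ and $C\bullet X\to t$, then $b^Ty\to t$ and $X\bullet S\to0$, so (7) gives b). Conversely, b) and (7) give a). Clearly c) implies b).

Assume b). Adding small multiples of $X^0$ and $S^0$ makes the levels positive. Thus for each $s>0$ there is an iterate with positive levels and $E_t\le s$. Select a curve of such iterates. Then $\eta(s)\sim c_1s^a$ for some rational $a>0$, and replacing $s$ by $s^{1/a}$ gives c).

Finally, let $\tilde X^0,\tilde S^0$ come from another starting point. Choose $\kappa$ with $\kappa\tilde X^0\succeq X^0$ and $\kappa\tilde S^0\succeq S^0$. Then

$$\big(X+\eta(\kappa\tilde X^0-X^0),\ y,\ S+\varepsilon(\kappa\tilde S^0-S^0)\big)$$

is an iterate with levels $\kappa\eta,\kappa\varepsilon$ for the new starting point. This operation preserves b). ■

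The next lemma replaces a possibly unbounded curve by one positive semidefinite matrix. The constant term of $X(s)$ need not be semidefinite, so we use that of its square root.

**Lemma 3** *Let $X(s)\succeq0$ be a curve. Let $F_0$ be the coefficient of $s^0$ in the expansion of $X(s)^{\frac12}$, and put $\bar X=F_0^2\succeq0$. If $S(s)\succeq0$ is a curve, $\omega>0$ is irrational and $X(s^\omega)\bullet S(s)\to\lambda<\infty$, then $\bar X\bullet S(s)\to\lambda$.*

*Proof.* The square roots are semialgebraic. Write $X(s)^{\frac12}=\sum F_\alpha s^\alpha$ and $S(s)^{\frac12}=\sum G_\beta s^\beta$, with symmetric coefficients. Truncating both series at a sufficiently high order gives

$$X(s^\omega)^{\frac12}S(s)^{\frac12}=\sum_{\omega\alpha+\beta\le0}F_\alpha G_\beta\,s^{\omega\alpha+\beta}+o(1).$$

The sum is finite, and its exponents are pairwise distinct because $\omega$ is irrational. The squared norm of the left side is $X(s^\omega)\bullet S(s)$, which is bounded. Hence $F_\alpha G_\beta=0$ whenever $\omega\alpha+\beta<0$.

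The exponent zero occurs only for $\alpha=\beta=0$, so $\lambda=\|F_0G_0\|^2$. Also $F_0G_\beta=0$ for all $\beta<0$. Therefore

$$\bar X\bullet S(s)=\|F_0S(s)^{\frac12}\|^2\to\|F_0G_0\|^2=\lambda.\qquad\blacksquare$$

## 3 APPARENT OPTIMAL VALUES IN SEMIDEFINITE PROGRAMMING

### 3.1 The number of apparent optimal values

Let $t_1>\dots>t_r$ be elements of $\Sigma$. For each $i$ choose a $t_i$-curve $(X_i(s),y_i(s),S_i(s))$ with levels $\eta_i(s),\varepsilon_i(s)$ and exponent $\sigma_i$. We may use the same $\delta$ for all of them.

**Lemma 4** *We have $\sigma_1<\dots<\sigma_r$. If $\omega$ is sufficiently close to $1$ and $i\le j$, then*

$$\varepsilon_j(s)|X_i(s^\omega)|+\eta_i(s^\omega)|S_j(s)|\to0,\qquad X_i(s^\omega)\bullet S_j(s)\to t_i-t_j.\tag{8}$$

*Proof.* Lemma 2c) gives $|X_i(s)|=O(s^{\delta-\sigma_i})$ and $|S_j(s)|=O(s^{\delta-1})$. The first expression in (8) is therefore

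$$O(s^{\sigma_j-\omega\sigma_i+\omega\delta})+O(s^{\omega-1+\delta}).$$

If $\sigma_i\le\sigma_j$ and $\omega$ is close to $1$, this tends to zero, and (7) gives the second limit. That limit is nonnegative. Thus $\sigma_i\le\sigma_j$ implies $i\le j$, and both claims follow. ■

**Theorem 1** *Under (A1), the set $\Sigma$ has at most*

$$\min\{m,\ n(n+1)/2-m\}$$

*elements.*

*Proof.* Take $t_1>\dots>t_r$ in $\Sigma$ with $r\ge2$, and fix an irrational $\omega$ for which (8) holds. Let $\bar X_i$ be the matrix that Lemma 3 assigns to $X_i(s)$. Define affine functions on $R^m$ by

$$\ell_i(y)=\bar X_i\bullet(C-\mathcal A^*(y))+b^Ty-t_i.$$

Their gradients are $g_i=b-\mathcal A(\bar X_i)$. By (6),

$$\ell_i(y_j(s))=\bar X_i\bullet S_j(s)+t_j-t_i+o(1).$$

For $j\ge i$ we apply (8) and Lemma 3, and for $j<i$ we use $\bar X_i\succeq0$. This gives

$$\ell_i(y_j(s))\to0\quad(j\ge i),\qquad \liminf\ell_i(y_j(s))\ge t_j-t_i>0\quad(j<i).\tag{9}$$

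We first show that $g_2,\dots,g_r$ are linearly independent. If $\sum_{i\ge2}\lambda_ig_i=0$, then $\sum_{i\ge2}\lambda_i\ell_i$ is constant, and evaluation along $y_r(s)$ shows that the constant is zero. Suppose that $i$ is the largest index with $\lambda_i\ne0$. Along $y_{i-1}(s)$ the term $\lambda_i\ell_i$ stays away from zero, while all other terms tend to zero by (9). This is a contradiction.

Next we show that these vectors lie in a hyperplane. If $y_1(s)$ were bounded, it would converge to a dual feasible point with objective value $t_1$. Applying (7) to this point and to $X_2(s)$ would give $t_2\ge t_1$. Hence $\|y_1(s)\|\to\infty$, and $y_1(s)/\|y_1(s)\|$ tends to a vector $\hat y\neq0$ with

$$\hat S=-\mathcal A^*(\hat y)\succeq0,\qquad b^T\hat y=0.$$

By (6), $X_i(s)\bullet\hat S=\eta_i(s)X^0\bullet\hat S\to0$. Lemma 3, applied to the constant curve $\hat S$, gives $\bar X_i\bullet\hat S=0$. Consequently $g_i^T\hat y=0$ for all $i$. We obtain $r-1\le m-1$.

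For the second bound we exchange the two problems. Choose $C'$ with $\mathcal A(C')=b$ and a basis $A'_1,A'_2,\dots$ of $\ker\mathcal A$, and put $b'_i=A'_i\bullet C$. The new problem has $n(n+1)/2-m$ constraints. If $X^0$ and $S^0$ are interchanged, its primal points are the old matrices $S$, and its dual slacks are the old matrices $X$. An objective value $f$ becomes $C\bullet C'-f+O(\eta+\varepsilon)$. By Lemma 2b), the new set of apparent values is $C\bullet C'-\Sigma$, and the first bound applies to it. ■

We obtain an error bound that needs no constraint qualification.

**Corollary 1** *If $\Sigma$ is empty, then $err$ is bounded away from zero. Otherwise there are $K,\beta,e_0>0$, depending on the data and the starting point, such that every iterate with $err\le e_0$ satisfies*

$$dist(C\bullet X,\Sigma)\le K\,err^\beta.$$

*Proof.* We first show that $C\bullet X$ stays bounded when $err\to0$. Otherwise there is a curve of iterates with $err\to0$ and $f(s)=C\bullet X(s)\sim cs^{-\alpha}$, where $c\ne0$ and $\alpha>0$. By (5) and (7),

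$$b^Ty=f+o(|f|),\qquad \varepsilon|X|+\eta|S|=o(|f|).$$

Replacing $s$ by $\lambda s$ changes each level by a bounded factor. Hence (7) gives

$$0\le X(s)\bullet S(\lambda s)=f(s)\big(1-\lambda^{-\alpha}+o(1)\big).$$

This fails for $\lambda=2$ or for $\lambda=1/2$.

Boundedness and the definition of $\Sigma$ give the first claim. If $\Sigma\neq\emptyset$, they also show that $\sup\{dist(C\bullet X,\Sigma)\mid err\le e\}$ tends to zero with $e$. This function is semialgebraic, so it is $O(e^\beta)$ for some $\beta>0$. ■

### 3.2 Limits along the weighted paths

In this subsection we assume (F).

**Lemma 5** *The largest element of $\Sigma$ is $p^*$, and the smallest is $d^*$.*

*Proof.* Applying (7) to a feasible point and a $t$-curve shows that $\Sigma\subset[d^*,p^*]$.

Take primal feasible $X^k$ with $C\bullet X^k\to p^*$, and $\varepsilon_k>0$ with $\varepsilon_k(1+|X^k|)\to0$. The dual problem with $C+\varepsilon_kS^0$ in place of $C$ is strictly feasible. By strong duality its value is at least $p^*$, so there are dual points of level $\varepsilon_k$ with $b^Ty^k\ge p^*-1/k$. By (7) with $\eta=0$, we have $b^Ty^k\to p^*$. Lemma 2 gives $p^*\in\Sigma$. Exchanging the problems gives $d^*\in\Sigma$. ■

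For $\eta,\varepsilon>0$ define

$$v(\eta,\varepsilon)=\min\{C\bullet X+\varepsilon|X|\ :\ X\text{ is a primal point of level }\eta\}.$$

This problem and its dual are strictly feasible. Hence there is an *optimal iterate* with these levels, that is, one with $X\bullet S=0$. The function $v$ is semialgebraic. In $\varepsilon$ it is concave, nondecreasing and continuous.

Call a sequence of iterates *admissible* if its levels are positive and $\eta,\varepsilon,X\bullet S\to0$. Along such a sequence write $v=v(\eta,\varepsilon)$, $u=\varepsilon|X|$ and $w=\eta|S|$. For fixed $\lambda>0$, the definition of $v$ and (7) give

$$v(\eta,\lambda\varepsilon)\le C\bullet X+\lambda u,\qquad v(\lambda\eta,\varepsilon)\ge b^Ty-\lambda w+o(1).$$

For $\lambda=1$ the two right sides differ by $o(1)$, again by (7). Therefore

$$C\bullet X=v-u+o(1),\qquad b^Ty=v+w+o(1),\tag{10}$$

$$v(\eta,\lambda\varepsilon)-v\le(\lambda-1)u+o(1),\qquad v(\lambda\eta,\varepsilon)-v\ge(1-\lambda)w+o(1).\tag{11}$$

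Pairing the iterates with feasible points in (7) gives $\liminf C\bullet X\ge d^*$ and $\limsup b^Ty\le p^*$. So $u$ and $w$ are bounded, and all limit points of $v$ lie in $[d^*,p^*]$. For rational $\rho>0$ and $c>0$ we may thus define

$$h_\rho(c)=\lim_{\mu\to0}v(\mu,c\mu^\rho)\in[d^*,p^*].$$

**Lemma 6** *a) The function $h_\rho$ is concave, nondecreasing and differentiable. Along every admissible sequence with $\varepsilon/\eta^\rho\to c$,*

$$v\to h_\rho(c),\qquad u\to ch_\rho'(c),\qquad w\to\rho\,ch'_\rho(c).$$

*b) The limits $h_\rho(0+)$ and $h_\rho(\infty)$ belong to $\Sigma$.*

*c) If $\rho<\rho'$, then $\inf h_\rho\ge\sup h_{\rho'}$.*

*Proof.* Concavity, monotonicity and c) are inherited from $v$. In particular, $h=h_\rho$ is continuous. Monotonicity of $v$ in $\varepsilon$ then gives $v\to h(c)$.

Let $(\bar u,\bar w)$ be a limit point of $(u,w)$. By (11), for all $\lambda>0$,

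$$(1-\lambda^{-1/\rho})\bar w\le h(\lambda c)-h(c)\le(\lambda-1)\bar u.$$

The two bounds are smooth in $\lambda$ and agree at $\lambda=1$, so their derivatives agree there. Hence $h$ is differentiable at $c$ and $\bar w/\rho=\bar u=ch'(c)$. This proves a).

Since $h$ is bounded and monotone, there are $c_k\to\infty$ with $c_kh'(c_k)\to0$. Take optimal iterates with levels $(\mu_k,c_k\mu_k^\rho)$. Choose $\mu_k$ so small that both levels, and the distances of $v,u,w$ from their limits in a), are below $1/k$. By (10), $E_t\to0$ for $t=h(\infty)$. The same argument applies to $h(0+)$. ■

**Theorem 2** *Assume (A1) and (F), and let $\Sigma$ consist of $p^*=t_1>\dots>t_r=d^*$. There are rational numbers $0<\rho_1<\dots<\rho_{r-1}$, independent of the starting point, for which the following statements hold with $\rho_0=0$ and $\rho_r=\infty$.*

*a) Along every admissible sequence with $\log\varepsilon/\log\eta\to\rho\in(\rho_{i-1},\rho_i)$, both objective values tend to $t_i$.*

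*b) For $1\le i<r$, the function $h=h_{\rho_i}$ satisfies $h(0+)=t_{i+1}$ and $h(\infty)=t_i$. Along every admissible sequence with $\varepsilon/\eta^{\rho_i}\to c\in(0,\infty)$,*

$$C\bullet X\to h(c)-ch'(c),\qquad b^Ty\to h(c)+\rho_i\,ch'(c).$$

*c) For every $\rho\in(\rho_{i-1},\rho_i)$,*

$$\begin{aligned}t_i&=\lim_{\mu\to0}\ \min\{C\bullet X\mid\mathcal A(X)=b,\ -\mu I\preceq X\preceq\mu^{-\rho}I\}\\&=\lim_{\mu\to0}\ \max\{b^Ty\mid-\mu^\rho I\preceq C-\mathcal A^*(y)\preceq\mu^{-1}I\}.\end{aligned}\tag{12}$$

*Proof.* Take the curves of Section 3.1. For rational $\omega$ near $1$, Lemma 4 shows that $(X_i(s^\omega),y_i(s),S_i(s))$ is admissible and has $v\to t_i$. Hence $h_{\sigma_i/\omega}$ takes the value $t_i$. Using $\omega$ on both sides of $1$ and Lemma 6c), we get $h_{\sigma_i}\equiv t_i$.

Fix $\tau\in(t_{i+1},t_i)$. By continuity, for small $\mu$ there is $\varepsilon(\mu)$ between $\mu^{\sigma_{i+1}}$ and $\mu^{\sigma_i}$ with $v(\mu,\varepsilon(\mu))=\tau$. Select it semialgebraically and write $\varepsilon(\mu)\sim c\mu^{\rho_i}$. Then $h_{\rho_i}(c)=\tau$, so $\sigma_i<\rho_i<\sigma_{i+1}$. By Lemma 6c), $t_{i+1}\le h_{\rho_i}\le t_i$. By Lemma 6b), the limits of $h_{\rho_i}$ at $0$ and $\infty$ must be $t_{i+1}$ and $t_i$. The rest of b) follows from (10) and Lemma 6a).

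Lemma 6c) and the bounds $d^*\le h_\rho\le p^*$ now give $h_\rho\equiv t_i$ for all rational $\rho\in(\rho_{i-1},\rho_i)$. Consider a sequence as in a). By monotonicity in $\varepsilon$, each of $v(\eta,\varepsilon)$, $v(\eta,\varepsilon/2)$ and $v(\eta/2,\varepsilon)$ tends to $t_i$. Then (11) with $\lambda=1/2$ gives $u,w\to0$, and (10) proves a).

We prove the second formula in (12). Choose $\kappa>0$ with $\kappa S^0\preceq I$, and take optimal iterates with levels $(\mu,\kappa\mu^\rho)$. They have $b^Ty\to t_i$ and $\mu|S|\to0$. For small $\mu$ they therefore satisfy the constraints of the maximum, whose lower limit is thus at least $t_i$.

Conversely, any $y$ satisfying those constraints defines a dual point of level $O(\mu^\rho)$ with $|S|=O(1/\mu)$. Pair it in (7) with the matrix $X$ of an optimal iterate with levels $(\mu/\log(1/\mu),\mu^\rho)$. This matrix has $C\bullet X\to t_i$ and $\mu^\rho|X|\to0$. We obtain $b^Ty\le t_i+o(1)$, uniformly in $y$.

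The first formula is proved in the same way with the primal and dual roles exchanged. The limits in (12) do not involve the starting point, so neither do the numbers $\rho_i$. ■

The paths (4) are admissible, and this gives their limits.

**Corollary 2** *Assume (A1) and (F). Let the starting point, $j\in\{1,\dots,5\}$ and $W\in\mathcal W_j$ be arbitrary. If $\rho\in(\rho_{i-1},\rho_i)$, then $err\to0$ along the path (4), and both objective values tend to $t_i$. If $\rho=\rho_i$, they tend to the limits of Theorem 2b) with $c=1$, which do not depend on $j$ or $W$.*

Up to parametrization, the function studied in [13, 14] is $h_1$. By Theorem 2 it is either constant or runs between two consecutive elements of $\Sigma$. It fills a positive gap if and only if $r=2$ and $\rho_1=1$.

### 3.3 Sequences with steps bounded away from zero

We now drop (F) and assume nothing about the objective values. Call an admissible sequence *regular* if there are $q<1$ and $\theta>0$ such that, for all large $k$,

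$$\eta_{k+1}\le q\eta_k,\qquad\varepsilon_{k+1}\le q\varepsilon_k,\qquad X^{k+1}\succeq\theta X^k,\qquad S^{k+1}\succeq\theta S^k.$$

The first two conditions say that the primal and dual step lengths, which may differ, are at least $1-q$. The last two hold, for any search direction, if each step goes at most the fraction $1-\theta$ of the way to the boundary.

**Theorem 3** *Assume (A1). Along every regular sequence both objective values converge to the same element of $\Sigma$. Conversely, for every $t\in\Sigma$ there are $\delta>0$ and a regular sequence such that $X^kS^k$ is a multiple of $I$ and $err+|C\bullet X^k-t|=O(2^{-\delta k})$.*

*Proof.* Put

$$M_{k,l}=C\bullet X^k-b^Ty^l+\varepsilon_l|X^k|+\eta_k|S^l|.$$

If $|k-l|\le2$ and $i=\max\{k,l\}$ is large, then $X^k\bullet S^l\le\theta^{-2}X^i\bullet S^i$. By (7), $M_{k,l}\to0$ for such indices. Define

$$a_k=\frac{|X^{k+1}|-|X^k|}{\eta_k-\eta_{k+1}},\qquad a'_l=\frac{|S^{l+1}|-|S^l|}{\varepsilon_l-\varepsilon_{l+1}}.$$

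Then

$$M_{k+1,l}+M_{k,l+1}-M_{k,l}-M_{k+1,l+1}=(\eta_k-\eta_{k+1})(\varepsilon_l-\varepsilon_{l+1})(a_k+a'_l).$$

Hence $\eta_k\varepsilon_l(a_k+a_l')\to0$ for $|k-l|\le1$. The pairs $(k,k+1)$ and $(k+1,k+1)$ give $\eta_{k+1}\varepsilon_{k+1}|a_{k+1}-a_k|\to0$. So $z_k=\eta_k\varepsilon_k|a_k|$ satisfies $z_{k+1}\le q^2z_k+o(1)$, and $z_k\to0$. Next,

$$q^{-1}\varepsilon_{k+1}|X^{k+1}|\le\varepsilon_k|X^{k+1}|\le\varepsilon_k|X^k|+z_k.$$

It follows that $\varepsilon_k|X^k|\to0$ and $\varepsilon_k|X^{k+1}|\to0$. Symmetrically, $\eta_k|S^k|\to0$.

Now $M_{k,k}\to0$ gives $C\bullet X^k-b^Ty^k\to0$, so $err\to0$. Then $M_{k+1,k}\to0$ gives $C\bullet X^{k+1}-C\bullet X^k\to0$. By Corollary 1 the numbers $C\bullet X^k$ approach the finite set $\Sigma$. Their increments vanish, so they converge to one of its elements.

For the converse, take a $t$-curve and put $s=2^{-k}$ for large $k$. The systems (6) with levels $2\eta(s),2\varepsilon(s)$ are strictly feasible. Let $(X^k,y^k,S^k)$ be their central point with $X^kS^k=s^\delta I$, and let $u=2\varepsilon(s)|X^k|$, $w=2\eta(s)|S^k|$. Applying (7) to $X^k\bullet S(s)$, $X(s)\bullet S^k$ and $X^k\bullet S^k$ gives

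$$\begin{aligned}0&\le C\bullet X^k-t+u/2+O(s^\delta),\\0&\le t-b^Ty^k+w/2+O(s^\delta),\\0&=C\bullet X^k-b^Ty^k+u+w+O(s^\delta).\end{aligned}$$

Thus $u+w=O(s^\delta)$, and both objective values equal $t+O(s^\delta)$. The ratios of consecutive levels tend to $1/2$ and $2^{-\sigma}$. By (7), $X^k\bullet S^{k+1}$ and $X^{k+1}\bullet S^k$ are then $O(s^\delta)$. Since the points are central, $tr(X^k(X^{k+1})^{-1})$ and $tr(S^k(S^{k+1})^{-1})$ are bounded. The sequence is therefore regular. ■

### 3.4 Sharpness of the bounds

The examples combine the mechanism of the duality gap example in [11] with chains of repeated squaring, familiar from Khachiyan's example. They are written in the form (2), with the listed constraints as diagonal blocks.

**Theorem 4** *a) For every $m\ge3$ and all real $\tau_1\le\dots\le\tau_m$, there is a problem with $m$ constraints that satisfies (A1) and (F) and has $\Sigma=\{\tau_1,\dots,\tau_m\}$.*

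*b) For every $k\ge1$, there is a problem of order $n=8k$ that satisfies (A1) and (F) and has $k^2+1$ apparent optimal values.*

*Proof.* By Theorem 2 it suffices to compute the second limit in (12) for all but finitely many $\rho$. Write $\varepsilon=\mu^\rho$. In both examples the variables can be read off from the blocks, which gives (A1).

a) Take the $m$ variables $f,z_0,\dots,z_{m-2}$ and put $z_{m-1}=0$. Maximize $f$ subject to

$$\begin{pmatrix}0&z_i\\z_i&z_{i-1}\end{pmatrix}\succeq0\quad(1\le i\le m-2),\qquad\begin{pmatrix}z_1&f-\tau_1\\f-\tau_1&z_0\end{pmatrix}\succeq0,$$

$$\tau_{i+1}+z_i-f\ge0\quad(1\le i\le m-1).$$

The point $z=0$, $f=\tau_1$ is dual feasible. The matrix with $1$ in the block $\tau_m-f$ and zeros elsewhere is primal feasible.

For $0\le i\le m-2$ let $Z_i=\varepsilon(\mu\varepsilon)^{-2^{-i}}$. Then $Z_0=1/\mu$, $Z_i^2=\varepsilon Z_{i-1}$ and $\varepsilon\le Z_i\le Z_0$. Put

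$$\gamma_0=3,\qquad\gamma_i=\frac1{2^i-1}\quad(1\le i\le m-2),\qquad\gamma_{m-1}=0.$$

For $1\le i\le m-2$, we have $Z_i\to0$ if $\rho>\gamma_i$ and $Z_i\to\infty$ if $\rho<\gamma_i$. Also $Z_0Z_1=\mu^{(\rho-3)/2}$.

The constraints in (12) imply $|z_0|\le Z_0$ and $z_i^2\le\varepsilon(z_{i-1}+\varepsilon)$. By induction $|z_i|\le2Z_i$, and therefore $(f-\tau_1)^2=O(Z_0Z_1)$. So the limit is $\tau_1$ for $\rho>3$.

Let $\gamma_i<\rho<\gamma_{i-1}$ with $1\le i\le m-1$. Then $z_i\to0$, so $\limsup f\le\tau_{i+1}$. For small $\mu$, the point with $f=\tau_{i+1}$ and $z_l=Z_l/4$ for $l\le m-2$ satisfies all constraints in (12). Indeed, $z_l^2\le\varepsilon z_{l-1}$, $z_0z_1\to\infty$ and $z_l\to\infty$ for $l<i$, and every block has largest eigenvalue at most $1/(2\mu)+O(1)$. So the limit is $\tau_{i+1}$.

b) The variables are $\xi,\zeta\in R^k$, $z\in R$, $Y\in R^{k\times k}$ and $T\in S^k$. Put $\xi_0=0$ and $\zeta_0=1$, and let $J$ be the matrix of ones. Maximize $-tr(T)$ subject to

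$$\begin{pmatrix}\xi_{i-1}&\xi_i\\\xi_i&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\zeta_{i-1}&\zeta_i\\\zeta_i&z\end{pmatrix}\succeq0\qquad(1\le i\le k),$$

$$\begin{pmatrix}diag(\xi)&Y\\Y^T&diag(\zeta)\end{pmatrix}\succeq0,\qquad\begin{pmatrix}I&J-Y\\(J-Y)^T&T\end{pmatrix}\succeq0.$$

Taking $T=J^TJ$ and all other variables zero gives a dual feasible point. The identity placed in the position of $T$ is primal feasible.

The numbers $\gamma_{ij}=2^{i-j}(2^j-1)$, $1\le i,j\le k$, are distinct, because the odd part determines $j$. Let $\rho$ differ from all of them, and let $N(\rho)$ count those below $\rho$. The constraints in (12) give

$$\xi_i=O(\varepsilon^{2^{-i}}),\qquad\zeta_j=O(\mu^{2^{-j}-1}),\qquad Y_{ij}^2\le(\xi_i+\varepsilon)(\zeta_j+\varepsilon).$$

Hence $Y_{ij}\to0$ whenever $\gamma_{ij}<\rho$. They also give $(1+\varepsilon)(tr(T)+k\varepsilon)\ge\|J-Y\|^2$, so $\liminf tr(T)\ge N(\rho)$.

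To attain this value, take $\xi_i=\varepsilon^{2^{-i}}$, $z=1/(2\mu)$ and $\zeta_j=z^{1-2^{-j}}$. Let $Y_{ij}=1$ if $\gamma_{ij}>\rho$ and $Y_{ij}=0$ otherwise, and let $T=(J-Y)^T(J-Y)$. Since $Y_{ij}^2/(\xi_i\zeta_j)\to0$ for all $i,j$, the constraints hold for small $\mu$. The limit is $-N(\rho)$, and so $\Sigma=\{0,-1,\dots,-k^2\}$. ■

Together with the bound $n(n+1)/4$ from Theorem 1, part b) shows that the largest count is $\Theta(n^2)$.

*Remark.* For general semialgebraic cones the number of steps is not bounded by the number of variables. Take increasing numbers $\tau_i$ and increasing rationals $a_i\in(0,1)$. The relaxed power cone constraints $f\le\tau_i+\mu^{\rho a_i}z^{1-a_i}$, $0\le z\le1/\mu$, involve only two variables. Yet the limit of $\max f$ jumps at every $\rho=(1-a_i)/a_i$.

Finally, take $m=4$ and $(\tau_1,\dots,\tau_4)=(0,1,1,2)$ in part a). The critical exponents are then $1/3$ and $3$, and Theorem 2a) with $\rho=1$ gives the following.

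**Corollary 3** *There is a problem with four constraints, $d^*=0$ and $p^*=2$, that has the following property. For every starting point and every admissible sequence with $\eta=\varepsilon$, the error (5) tends to zero and both objective values tend to $1$. In particular, this holds along every weighted path (4) with $\rho=1$.*
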